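# CONSTRUCTION OF COUNTEREXAMPLES AND A LOWER BOUND FOR THE INCONSISTENT SPLIT EQUALITY PROBLEM WITH BREGMAN COUPLING IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wega's algorithm for split equality variational inequalities couples its two variables through a difference of gradients of a strongly convex smooth kernel, and its analysis assumes that a solution exists. We study the removal of this assumption in the basic case of zero mappings, identity operators and a common kernel. In dimension at least four, we prove that the algorithm converges for all pairs of nonempty bounded closed convex sets and all admissible parameters if and only if the kernel is quadratic. In $L_p$, $1<p<2$, with kernel $\frac12\|\cdot\|^2$, we construct two bounded closed convex sets for which the coupling has no approximate equilibria, so that no run converges strongly. In certain $(2d+2)$-dimensional subspaces of $L_p$, where equilibria exist, finding one to a fixed accuracy requires $e^{\Omega(d)}$ Bregman projections, even with randomization.

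*2020 Mathematics Subject Classification.* 47J25, 46C15, 65K15, 90C60.

*Key words and phrases.* Split equality problem, Bregman projection, inconsistent problem, lower bound.

## 1. Introduction

Let $E_1,E_2,E_3$ be real reflexive Banach spaces, and let $C\subset E_1$ and $D\subset E_2$ be nonempty, closed and convex. For $G:C\to E_1^*$, write $VI(C,G)$ for the set of $u\in C$ with $\langle Gu,\tilde u-u\rangle\ge0$ for all $\tilde u\in C$. Given also $H:D\to E_2^*$ and bounded linear operators $A:E_1\to E_3$ and $B:E_2\to E_3$, the split equality variational inequality problem asks for

$$u\in VI(C,G),\qquad v\in VI(D,H),\qquad Au=Bv. \tag{1}$$

It is called *consistent* if it has a solution. The case $G=H=0$ is the split equality problem of Moudafi [15].

In 2021, Boikanyo and Zegeye [7] studied (1) for pseudomonotone mappings in uniformly convex and uniformly smooth spaces. In 2022, Wega [18] proposed a Bregman method in reflexive spaces. It couples $u$ and $v$ through $\nabla f_3(Au)-\nabla f_3(Bv)$, where $f_3$ is a strongly convex function, called the kernel. His convergence theorem assumes consistency.

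To test this assumption we use the simplest instance of (1):

$$E_1=E_2=E_3=E,\qquad A=B=I,\qquad G=H=0, \tag{2}$$

with one kernel $f$. The points fixed by the coupling step are then the pairs satisfying

$$u=P_C^f(v),\qquad v=P_D^f(u), \tag{3}$$

where $P^f$ is the Bregman projection. We call these pairs *equilibria*. In the consistent case they are exactly the solutions of (1).

In Hilbert spaces, consistency is not needed for (2). Cheney and Goldstein [8] identified the pairs (3) with the nearest pairs of points of $C$ and $D$. Such pairs exist when the sets are bounded, and projection methods approximate them (see [3]). Combettes and Woodstock [9] used a similar relaxation for inconsistent nonlinear equations. For three or more sets in a Hilbert space, Baillon, Combettes and Cominetti [2] showed that the cycles of periodic projections have no variational description, although the maps involved are still nonexpansive.

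For Bregman distances, Bauschke, Combettes and Noll [4] obtained convergence without consistency by alternating *left and right* proximity operators of a jointly convex distance. That scheme minimizes a single function. In (3) both projections are of the left kind, so their argument does not apply.

**Question.** For which kernels can consistency be removed from the convergence theorem for (2)? If the algorithm fails, can another method find an equilibrium efficiently?

For kernels satisfying the conditions of [18], we prove the following.

1. If $\dim E\ge4$, consistency can be replaced by boundedness of $C$ and $D$ exactly when $f$ is quadratic (Theorem 3.5). Every other kernel fails on two compact convex sets of dimension four, for small anchoring weights and a relatively open set of starting points (Theorem 3.4). No second derivatives of $f$ are assumed.
2. For $f=\frac12\|\cdot\|^2$ on $L_p$, $1<p<2$, there are bounded closed convex sets with no approximate equilibria (Theorem 4.2).
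3. For the same kernel on suitable subspaces of dimension $2d+2$, finding an equilibrium to a fixed accuracy takes exponentially many Bregman projections (Theorem 4.3). In a Hilbert space, a number independent of the dimension suffices.

We have not found these statements in the literature. The last two use the fixed point results of Benyamini and Sternfeld [6] and Rubinstein [16]. We encode a vector field by pairing it with a copy of the variable, as Daskalakis, Skoulakis and Zampetakis [10] did for min-max problems (see also [5]). The objectives in those papers are nonconvex-nonconcave. Here the unknown data are just two convex sets, and the kernel is fixed.

## 2. Preliminaries

Let $E$ be a real reflexive Banach space and let $f:E\to\mathbb R$ be continuous, Gâteaux differentiable and strongly convex:

$$\langle\nabla f(u)-\nabla f(v),u-v\rangle\ge\sigma\|u-v\|^2,\qquad \sigma>0.$$

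We call $f$ *quadratic* if it is the sum of a continuous quadratic form and an affine function. The form then defines an equivalent Hilbert norm on $E$. Auxiliary Euclidean and Hilbert norms are written $|\cdot|$.

For a nonempty closed convex set $C$ and $\xi\in E^*$, put

$$R_C(\xi)=\operatorname*{argmin}_{u\in C}\{f(u)-\langle\xi,u\rangle\}.$$

Thus $R_C=P_C^f\circ\nabla f^*$ and $P_C^f=R_C\circ\nabla f$. The map $R_C$ is $\sigma^{-1}$-Lipschitz.

**Definition.** For $(u,v)\in C\times D$, set

$$\operatorname{Gap}(u,v)=\sup_{(\tilde u,\tilde v)\in C\times D}\big\langle\nabla f(u)-\nabla f(v),\,(u-\tilde u)-(v-\tilde v)\big\rangle. \tag{4}$$

The gap is nonnegative and vanishes exactly at the equilibria. If $C\cap D\neq\emptyset$, taking $\tilde u=\tilde v$ gives $\operatorname{Gap}(u,v)\ge\sigma\|u-v\|^2$.

*Remark 2.1.* Suppose that $C$ and $D$ lie in a closed affine subspace $F$. Then the gap, and the image under $R_C$ or $R_D$ of a convex combination of gradients taken at points of $F$, depend only on $f|_F$. They are unaffected by affine changes of coordinates on $F$ and by adding an affine function to $f$.

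**Lemma 2.2** ([17])**.** *Let $s_n\ge0$, $\alpha_n\in(0,1)$, $\sum\alpha_n=\infty$ and $s_{n+1}\le(1-\alpha_n)s_n+\alpha_nt_n$. Suppose that $\limsup_k t_{n_k}\le0$ for every subsequence with $\liminf_k(s_{n_k+1}-s_{n_k})\ge0$. Then $s_n\to0$.*

**Lemma 2.3** ([6])**.** *The closed unit ball of $\ell_2$ has a Lipschitz self-map $\Phi$ with $\inf_z|z-\Phi(z)|>0$.*

The next result is the Euclidean, randomized form of the lower bound of Hirsch, Papadimitriou and Vavasis [14].

**Lemma 2.4** ([16]; see also [1])**.** *There are constants $L,\delta,c_0>0$ such that the following holds for all large $d$, with $Q=[0,d^{-1/2}]^d$. Suppose that a randomized algorithm finds, for every $L$-Lipschitz $\Phi:Q\to Q$, a point with $|z-\Phi(z)|\le\delta$ with probability at least $2/3$. Then it makes at least $e^{c_0d}$ evaluations of $\Phi$ in the worst case.*

We also need a covering of small multiplicity, in the spirit of Erdős and Rogers [11].

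**Lemma 2.5.** *Let $0<\rho<1$ and $\beta>0$. There is $\eta_0>0$ such that, for all large $d$, some finite set $\mathcal N\subset\mathbb R^d$ has the following property. For every $|z|\le1$, the ball $B(z,\rho)$ meets $\mathcal N$, and $B(z,\rho+\eta_0)$ contains at most $e^{\beta d}$ points of $\mathcal N$.*

*Proof.* Choose $\eta_0<\rho$ with $(\rho+2\eta_0)/(\rho-\eta_0)\le e^{\beta/3}$, and an $\eta_0$-net $Z$ of the unit ball with at most $(3/\eta_0)^d$ points. Take a Poisson process that has on average $e^{\beta d/3}$ points in a ball of radius $\rho-\eta_0$.

For $z\in Z$, the ball $B(z,\rho-\eta_0)$ is empty with probability $\exp(-e^{\beta d/3})$. The ball $B(z,\rho+2\eta_0)$ has more than $e^{\beta d}$ points with probability at most $\exp((e-1)e^{2\beta d/3}-e^{\beta d})$. For large $d$, some realization avoids all these events. Its points in $B(0,3)$ form the required set. □

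## 3. Main results

We work with the following assumptions.

**Assumption 1.**

- (A1) The kernel $f:E\to\mathbb R$ is strongly convex with constant $\sigma$ and bounded on bounded sets, and $\nabla f$ is uniformly continuous on bounded sets.
- (A2) The sets $C,D\subset E$ are nonempty, bounded, closed and convex.

**Assumption 2.**

- (B1) $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.
- (B2) $0<\mu\le\gamma_n\le\Gamma(u_n,v_n)$, where
$$\Gamma(u,v)=\frac{\sigma^2\|u-v\|^2}{4\|\nabla f(u)-\nabla f(v)\|^2}\quad(u\ne v),\qquad \Gamma(u,u)=\frac14.$$

Conditions (A1), (B1) and (B2) are those of [18] in the case (2). Condition (A2) takes the place of consistency. Strong convexity gives $\Gamma\le1/4$.

When $G=H=0$, the line search and the hyperplane projections in [18] do not move the iterates, and the method becomes the following. We omit its stopping test, which is never triggered in our counterexamples.

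**Algorithm 1.** Choose $(u_0,v_0)$ and an anchor $(\bar u,\bar v)$ in $C\times D$.

*Step 1.* Compute
$$a_n=R_C\big((1-\gamma_n)\nabla f(u_n)+\gamma_n\nabla f(v_n)\big),\qquad b_n=R_D\big((1-\gamma_n)\nabla f(v_n)+\gamma_n\nabla f(u_n)\big).$$

*Step 2.* Compute
$$u_{n+1}=R_C\big(\alpha_n\nabla f(\bar u)+(1-\alpha_n)\nabla f(a_n)\big),\qquad v_{n+1}=R_D\big(\alpha_n\nabla f(\bar v)+(1-\alpha_n)\nabla f(b_n)\big).$$

We write $\ell_n=\|u_{n+1}-u_n\|+\|v_{n+1}-v_n\|$.

**Lemma 3.1.** *Suppose that Assumptions 1 and 2 hold. If $\ell_n\to0$ along a subsequence, then $\operatorname{Gap}(u_n,v_n)\to0$ along that subsequence.*

*Proof.* Since $a_n=R_C(\nabla f(a_n))$, we have $\|u_{n+1}-a_n\|=O(\alpha_n)$. Hence $a_n-u_n\to0$ and $\nabla f(a_n)-\nabla f(u_n)\to0$ along the subsequence. The optimality condition in Step 1 is

$$\big\langle\nabla f(a_n)-\nabla f(u_n)+\gamma_n(\nabla f(u_n)-\nabla f(v_n)),\,a_n-\tilde u\big\rangle\le0\qquad(\tilde u\in C).$$

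As $\gamma_n\ge\mu$ and the sets are bounded, the supremum over $\tilde u$ in (4) tends to zero. The same argument applies to $\tilde v$. □

The next lemma shows that a nonquadratic kernel has two parallel hyperplane sections with nonproportional second-order behaviour. Given linear coordinates $(x,t)\in\mathbb R^3\times\mathbb R$ and a differentiable strongly convex $f$ on $\mathbb R^4$, put

$$g_t(\zeta)=\max_x\{\zeta\cdot x-f(x,t)\},\qquad X_t=\nabla g_t.$$

The function $g_t$ is strictly convex, and $g_t(\zeta)/|\zeta|\to\infty$ as $|\zeta|\to\infty$. For fixed $\zeta$, it is concave in $t$. The map $X_t$ is the inverse of $\nabla_xf(\cdot,t)$. By strong convexity, $X_t(\zeta)$ is Lipschitz in $\zeta$ and jointly continuous in $(\zeta,t)$.

**Lemma 3.2.** *Let $f:\mathbb R^4\to\mathbb R$ be differentiable, strongly convex and not quadratic. Then there are linear coordinates, numbers $t_1\ne t_2$ and a point $\zeta_0$ with the following properties. The derivatives $K_i=DX_{t_i}(\zeta_0)$ exist and are symmetric positive semidefinite, $K_1+K_2$ is invertible, and $K_1$ is not a scalar multiple of $K_1+K_2$.*

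*Proof.* We use twice the following observation. If a continuous map $T:\mathbb R^m\to\mathbb R^m$, $m\ge2$, satisfies $DT=\omega I$ for a scalar distribution $\omega$, then $\omega$ is constant. Indeed, $\partial_j\omega=\partial_i\partial_jT_i=0$ for $i\ne j$.

Suppose that the conclusion fails. Fix any linear coordinates and any $t\ne0$. The map $S=X_t+X_0$ is the gradient of a strictly convex superlinear function, so it is a Lipschitz homeomorphism of $\mathbb R^3$. Almost everywhere, $DX_t$ and $DX_0$ exist and are symmetric positive semidefinite.

At each such point, $DX_t\operatorname{adj}DS$ is a scalar matrix. If $DS$ is invertible, this follows from our supposition. If $DS$ is singular, the range of $\operatorname{adj}DS$ lies in $\ker DS\subset\ker DX_t$, so the product is zero.

Put $T=X_t\circ S^{-1}$. By Piola's identity, which extends to Lipschitz maps by mollification, the columns of $\operatorname{adj}DS$ are divergence free. For a test function $\chi$, a change of variables and integration by parts give

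$$\int T_i\,\partial_j\chi=\int (X_t)_i\sum_k\partial_k(\chi\circ S)\,(\operatorname{adj}DS)_{kj}=-\int(\chi\circ S)\,(DX_t\operatorname{adj}DS)_{ij}.$$

Thus $DT=\omega I$, and $\omega$ is constant. It follows that $X_t-\omega(X_t+X_0)$ is constant. Since $X_t$ and $X_0$ are strictly monotone, $0<\omega<1$. Integration gives

$$g_t(\zeta)=\lambda(t)g_0(\zeta)+b(t)\cdot\zeta+c(t),\qquad\lambda(t)>0. \tag{5}$$

This also holds at $t=0$, with $\lambda(0)=1$, $b(0)=0$ and $c(0)=0$.

Divide (5) by $g_0(\zeta)$ and let $|\zeta|\to\infty$. This shows that $\lambda$ is concave. A positive concave function on $\mathbb R$ is constant, so $\lambda\equiv1$. Next divide $g_t(\zeta)-g_0(\zeta)$ by $|\zeta|$ and let $\zeta\to\infty$ along a ray. This shows that $b(t)\cdot\theta$ is concave for every $\theta$, so $b(t)=tb$ for a fixed vector $b$. Taking conjugates in (5), we obtain

$$f(x+tb,t)=f(x,0)-c(t).$$

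The coordinates were arbitrary. Hence for every $\nu\ne0$ there is a vector $d_\nu\notin\nu^\perp$ such that $\partial_z\partial_{d_\nu}f=0$ as a distribution for all $z\in\nu^\perp$.

Let $\tilde f$ be a mollification of $f$. Its Hessian $M(y)$ is positive definite, and $M(y)d_\nu$ is parallel to $\nu$ for every $y$. Every $\nu$ is therefore an eigenvector of $M(0)M(y)^{-1}$, and so $M(y)=\omega(y)M(0)$. By the observation, applied to $M(0)^{-1}\nabla\tilde f$, the function $\tilde f$ is quadratic. Thus $f$ is a locally uniform limit of quadratic functions and is itself quadratic, a contradiction. □

By Remark 2.1, we may normalize the data of Lemma 3.2. Subtracting $\zeta_0\cdot x$ from $f$, changing $t$ affinely, and applying a translation, a shear and a linear map in $x$, we arrange that

$$t_1=1,\quad t_2=-1,\quad\zeta_0=0,\quad X_{\pm1}(0)=0,\quad K_1+K_2=I. \tag{6}$$

Now $K_1$ is not scalar, so some unit vector $e_3$ is not an eigenvector of it. Complete $e_3$ to an orthonormal basis with $K_1e_3=\kappa e_1+ke_3$. Then

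$$(K_1w)_3=\kappa w_1+kw_3,\qquad\kappa\ne0. \tag{7}$$

We use (7) to build an oscillator of FitzHugh type [12] from two convex gradients.

**Lemma 3.3.** *Assume (6) and (7). There are polynomials $\varphi_1,\varphi_2$, convex on $\{|x|\le5\}$, a compact set $\mathcal A\subset\{|w|<3\}$ with nonempty interior, and numbers $\delta,h_0>0$ such that the field*

$$V(w)=\nabla\varphi_1(K_1w)+\nabla\varphi_2(K_2w)$$

*satisfies $|V|\ge2\delta$ on $\mathcal A$, and*

$$w-h(V(w)+e)\in\mathcal A\qquad(w\in\mathcal A,\ 0\le h\le h_0,\ |e|\le\delta). \tag{8}$$

*Proof.* Write $\hat x=(x_1,x_2)$, and set

$$\Lambda=\begin{pmatrix}5&2\\2&1\end{pmatrix},\qquad P(s)=(s^3-7s,\,-4s),$$

$$\varphi_2(x)=\tfrac12\hat x\cdot\Lambda\hat x+\tfrac N2x_3^2,\qquad\varphi_1(x)=\varphi_2(x)+\hat x\cdot P(x_3/\kappa).$$

Since $\Lambda$ is positive definite, both Hessians are positive definite on $\{|x|\le5\}$ when $N$ is large. By (6) and (7),

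$$\hat V(w)=\Lambda\hat w+P(w_1+kw_3/\kappa),\qquad V_3(w)=Nw_3+O(1)\quad(|w|\le3),$$

where $\hat V$ and the $O(1)$ term do not depend on $N$.

On the plane $w_3=0$ we have

$$\hat V=(w_1^3-2w_1+2w_2,\ -2w_1+w_2),$$

which vanishes only at the origin. Let $W=2w_1^2-3w_1w_2+2w_2^2$, a positive definite form in $\hat w$. On the same plane,

$$-\nabla W\cdot\hat V=W-w_1^3(4w_1-3w_2),\qquad \hat w\cdot\hat V=w_1^4-3w_1^2+|\hat w|^2.$$

The first expression is positive on $\{W=\beta\}$ for a small $\beta>0$. The second is at least $7/4$ on $\{|\hat w|=2\}$. Define

$$\mathcal A=\{W\ge\beta,\ |\hat w|\le2,\ |w_3|\le z_0\}.$$

Choose $z_0\in(0,1)$ so small that both strict inequalities persist for $|w_3|\le z_0$ and that $\hat V\ne0$ on $\mathcal A$. Then choose $N$ so large that $w_3V_3>0$ on $\mathcal A\cap\{|w_3|=z_0\}$.

For each of the functions $\theta=W-\beta$, $4-|\hat w|^2$ and $z_0^2-w_3^2$, we now have $-\nabla\theta\cdot V>0$ on $\mathcal A\cap\{\theta=0\}$. By compactness, if $\delta$ and $h_0$ are small, the step in (8) does not decrease $\theta$ on a fixed neighbourhood of this set. On the rest of $\mathcal A$, the step is too short to make $\theta$ negative. This proves (8). Reducing $\delta$ gives $|V|\ge2\delta$ on $\mathcal A$. □

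**Theorem 3.4.** *Suppose that $\dim E\ge4$ and that $f$ satisfies* (A1) *and is not quadratic. There are a four-dimensional subspace $F$ and $\bar\gamma\in(0,1/4]$ with the following property. For every $\mu\in(0,\bar\gamma]$, there exist disjoint compact convex sets $C,D\subset F$, a set $U\subset C\times D$ with nonempty interior in $F\times F$, and $\bar\alpha,c>0$ such that:*

(i) *$\Gamma\ge\bar\gamma$ on $C\times D$, so every sequence $\gamma_n\in[\mu,\bar\gamma]$ satisfies* (B2)*;*

(ii) *if $(u_0,v_0)\in U$, $\alpha_n\in[0,\bar\alpha]$ and $\gamma_n\in[\mu,1/2]$, then Algorithm 1, with any anchor, satisfies $\ell_n\ge c$ for all $n$.*

*Proof.* If $f$ were quadratic on every four-dimensional subspace, then $f-f(0)-\nabla f(0)$ would satisfy the parallelogram law, and $f$ would be quadratic. Choose $F$ on which $f$ is not quadratic. We work in $F$ with the normalization (6), (7). By strict convexity,

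$$\Delta=\partial_tf(0,1)-\partial_tf(0,-1)>0.$$

Take the objects of Lemma 3.3, and let $L$ bound $|\varphi_i|$ and $|\nabla\varphi_i|$ on $\{|x|\le4\}$. For small $r,\varepsilon>0$ with $\varepsilon(L+1)<1$, define

$$C=\{(x,t):|x|\le4r,\ \ 1+\varepsilon r\varphi_1(x/r)\le t\le1+r\},$$

$$D=\{(x,t):|x|\le4r,\ \ -1-r\le t\le-1-\varepsilon r\varphi_2(x/r)\}.$$

These compact convex sets lie within $O(r)$ of the fixed distinct points $(0,\pm1)$. Since $\nabla f$ is bounded on bounded subsets of $E$, (i) holds with $\bar\gamma$ independent of $r$, $\varepsilon$ and $\mu$.

Write $\zeta(u)=\nabla_xf(u)$, and set

$$w=\frac{\zeta(u)+\zeta(v)}{2r},\qquad m=\zeta(u)-\zeta(v),$$

$$U=\{(u,v)\in C\times D:\ w\in\mathcal A,\ |m|\le(L+1)\Delta\varepsilon\}.$$

Fix $\mu$. Below, $o(1)$ denotes a quantity that becomes arbitrarily small when we choose first $r$, then $\varepsilon$, and then $\bar\alpha$ small. The estimates are uniform over $U$, the anchors, $\gamma\in[\mu,1/2]$ and $\alpha\in[0,\bar\alpha]$.

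Differentiability of $X_1$ at $0$ and joint continuity of $X$ give

$$X_t(rw+O(\varepsilon))=r(K_1w+o(1))\qquad(w\in\mathcal A,\ t=1+O(\varepsilon)). \tag{9}$$

Since $0\preceq K_1\preceq I$, this vector has norm less than $4r$. The same statement holds near $t=-1$ with $K_2$. In particular, if $w$ is interior to $\mathcal A$ and $t=1+\varepsilon r(L+1)$, then the pair $\big((X_t(rw),t),(X_{-t}(rw),-t)\big)$ is interior to $U$.

We show that $U$ is invariant. Let $(u,v)\in U$ and

$$(\xi,\tau)=(1-\gamma)\nabla f(u)+\gamma\nabla f(v),\qquad a=(x,t)=R_C(\xi,\tau).$$

Then $\xi=rw+O(\varepsilon)$. By continuity of $\nabla f$,

$$\lambda:=\partial_tf(a)-\tau=\gamma\Delta+o(1)>0.$$

Hence $a$ lies on the lower boundary $t=1+\varepsilon r\varphi_1(x/r)$. Put $\xi'=\xi-\lambda\varepsilon\nabla\varphi_1(x/r)$. Optimality along this boundary gives

$$(\zeta(a)-\xi')\cdot(\tilde x-x)\ge0\qquad(|\tilde x|\le4r).$$

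Thus $x$ minimizes the convex function $\tilde x\mapsto f(\tilde x,t)-\xi'\cdot\tilde x$ over the ball of radius $4r$. By (9), the unconstrained minimizer $X_t(\xi')$ lies in that ball. Therefore $x=X_t(\xi')=r(K_1w+o(1))$ and $\zeta(a)=\xi'$.

Step 2 moves $a$ by $O(\bar\alpha)$. By uniform continuity, it changes $\zeta(a)$ by $\varepsilon\,o(1)$. The new point $u^+$ therefore satisfies

$$\zeta(u^+)=(1-\gamma)\zeta(u)+\gamma\zeta(v)-\varepsilon\gamma\Delta\big(\nabla\varphi_1(K_1w)+o(1)\big). \tag{10}$$

For $D$, the derivative of the objective in $t$ is $-\gamma\Delta+o(1)$, and the minimizer lies on the upper boundary. The same calculation gives

$$\zeta(v^+)=(1-\gamma)\zeta(v)+\gamma\zeta(u)-\varepsilon\gamma\Delta\big(\nabla\varphi_2(K_2w)+o(1)\big). \tag{11}$$

Subtracting (11) from (10), we get

$$|m^+|\le(1-2\gamma)(L+1)\Delta\varepsilon+\varepsilon\gamma\Delta(2L+2)=(L+1)\Delta\varepsilon.$$

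Adding them, we get

$$w^+=w-h\big(V(w)+o(1)\big),\qquad h=\frac{\varepsilon\gamma\Delta}{2r}.$$

Choose the constants so that $h\le h_0$ and the last $o(1)$ has norm at most $\delta$. By Lemma 3.3, $(u^+,v^+)\in U$ and $|w^+-w|\ge\varepsilon\mu\Delta\delta/(2r)$. Since $w$ is a uniformly continuous function on $C\times D$, (ii) follows. □

**Theorem 3.5.** *Suppose that $\dim E\ge4$ and that $f$ satisfies* (A1)*. The following statements are equivalent.*

(i) *The kernel $f$ is quadratic.*

(ii) *For all sets satisfying* (A2)*, every run of Algorithm 1 satisfying Assumption 2 converges strongly.*

(iii) *For all nonempty compact convex sets $C,D$ in a four-dimensional subspace, every such run satisfies $\liminf\ell_n=0$.*

*Proof.* Clearly (ii) implies (iii). Theorem 3.4, with $\gamma_n=\mu$ and $\alpha_n=\min\{\bar\alpha,1\}/(n+2)$, shows that (iii) implies (i).

The remaining implication is a standard Hilbert space argument, included for completeness. Use the Hilbert norm for which $f$ is $\frac12\|\cdot\|^2$ plus an affine function. Put $z_n=(u_n,v_n)$, $\bar z=(\bar u,\bar v)$ and $q(u,v)=\frac12\|u-v\|^2$. Then

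$$z_{n+1}=\alpha_n\bar z+(1-\alpha_n)T_nz_n,\qquad T_n=P_{C\times D}(I-\gamma_n\nabla q).$$

The fixed point set of each $T_n$ is the nonempty closed convex set $Z=\operatorname{argmin}_{C\times D}q$. Let $z^*=P_Z\bar z$ and $s_n=\|z_n-z^*\|^2$. Since $\gamma_n\le1/2$, the map $T_n$ is a composition of two firmly nonexpansive maps. Hence

$$s_{n+1}\le(1-\alpha_n)\big(s_n-\tfrac12\|T_nz_n-z_n\|^2\big)+2\alpha_n\langle\bar z-z^*,z_{n+1}-z^*\rangle.$$

Along any subsequence with $\liminf(s_{n+1}-s_n)\ge0$, this gives $T_nz_n-z_n\to0$, and so $\ell_n\to0$. By convexity and Lemma 3.1,

$$q(z_n)-\min_{C\times D}q\le\operatorname{Gap}(z_n)\to0$$

along that subsequence. Its weak cluster points therefore lie in $Z$, and $\limsup\langle\bar z-z^*,z_{n+1}-z^*\rangle\le0$ along it. Lemma 2.2 yields $z_n\to z^*$. □

A strongly convex quadratic kernel exists only on a space isomorphic to a Hilbert space. This gives the following consequence.

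**Corollary 3.6.** *If $E$ is not isomorphic to a Hilbert space, then for every kernel satisfying* (A1) *there are compact convex sets $C,D$ and a run of Algorithm 1 satisfying Assumption 2 that does not converge, even weakly.*

## 4. Application to $L_p$ spaces

In this section $1<p<2$ and $f=\frac12\|\cdot\|^2$ on $L_p=L_p[0,1]$. This kernel satisfies (A1) with $\sigma=p-1$. We encode an arbitrary Lipschitz fixed point problem in a pair of convex sets.

For $\mathcal H=\mathbb R^d$ or $\ell_2$, let

$$E(\mathcal H)=(\mathbb R\oplus_2\mathcal H)\oplus_p(\mathbb R\oplus_2\mathcal H).$$

Using independent Gaussian variables on each half of $[0,1]$, we regard $E(\mathcal H)$ isometrically as a subspace of $L_p$. For $x=(x',x'')\in\mathcal H\times\mathcal H$ and $t\in\mathbb R$, put

$$[x,t]=\Big(\big(2+t,\tfrac{x'+x''}{\sqrt2}\big),\ \big(2-t,\tfrac{x'-x''}{\sqrt2}\big)\Big).$$

We work in these affine coordinates, as Remark 2.1 permits.

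Let $n_\pm$ be the norms of the two components, let $\omega_\pm=(\|[x,t]\|/n_\pm)^{2-p}$, and let $J(x',x'')=(x'',x')$. Differentiation gives

$$\nabla_xf=\tfrac12\omega_+(I+J)x+\tfrac12\omega_-(I-J)x,\qquad\partial_tf=\omega_+(2+t)-\omega_-(2-t). \tag{12}$$

The functions $\omega_\pm$ are Lipschitz near $(0,\pm1)$, uniformly in $\mathcal H$. At $(0,1)$ we have $(\omega_+,\omega_-)=(a,b)$ with $b/a=3^{2-p}\in(1,3)$. At $(0,-1)$ these values are exchanged. Set

$$\kappa=\frac{b-a}{b+a}\in\big(0,\tfrac12\big),\qquad M_1=\tfrac{a+b}2(I-\kappa J),\qquad M_2=\tfrac{a+b}2(I+\kappa J),\qquad\Delta=2(3a-b)>0.$$

Let $Q$ be a nonempty closed convex subset of the unit ball of $\mathcal H$, and let $\Phi:Q\to Q$ be $L$-Lipschitz. With $P_Q$ the metric projection, the field

$$V(s)=P_Qs-\Phi(P_Qs)$$

is $(L+1)$-Lipschitz and bounded by $2$. Fix $\delta>0$ and

$$0<\eta\le\frac{\delta^2}{50(L+1)},\qquad N=\frac{64}{\kappa^2\eta^2}. \tag{13}$$

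Let $\tilde V:\mathcal H\to\mathcal H$ be any map with $|\tilde V|\le2$ and $|\tilde V-V|\le\delta^2/50$. Define continuous convex functions on $\mathcal H\times\mathcal H$ by

$$\varphi_1(x)=\sup_{s\in\mathcal H}\Big\{\langle\tilde V(s),x'\rangle+N\kappa\langle s,x''\rangle-\tfrac N2\kappa^2|s|^2\Big\},\qquad\varphi_2(y)=\tfrac N2|y''|^2.$$

Then $\varphi_1(x)=\frac N2|x''|^2+\psi(x)$, where

$$\psi(x)=\sup_s\Big\{\langle\tilde V(s),x'\rangle-\tfrac N2|x''-\kappa s|^2\Big\}. \tag{14}$$

Suppose that $|x|\le7$. Then $|\psi(x)|\le14$. Since $N\kappa^2\eta^2/2=32>28$, the supremum in (14) may be restricted to $|s-x''/\kappa|\le\eta$. Consequently,

$$\big|\psi(x)-\langle V(x''/\kappa),x'\rangle\big|\le\frac{14\,\delta^2}{50}. \tag{15}$$

For small $r>0$, define the bounded closed convex sets

$$\begin{aligned}C&=\{[rx,t]:\ |x|\le7,\ \ 1+r^3\varphi_1(x)\le t\le1+r\},\\ D&=\{[ry,t]:\ y'\in Q,\ |y''|\le1,\ \ -1-r\le t\le-1-r^3\varphi_2(y)\}.\end{aligned} \tag{16}$$

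They lie in the ball of radius $5$.

**Lemma 4.1.** *There is $r>0$, depending only on $p,L,\delta,\eta$, with the following property. If $u=[rx,t_1]\in C$, $v=[ry,t_2]\in D$ and $\operatorname{Gap}(u,v)\le r^4$, then $|y'-\Phi(y')|\le\delta$.*

*Proof.* The implied constants below depend only on $p,L,\delta,\eta$. By (12), the difference $\nabla f(u)-\nabla f(v)$ has coordinates $(g,\Delta')$ with

$$g=r(M_1x-M_2y)+O(r^2),\qquad\Delta'=\Delta+O(r)>0.$$

Test (4) at $\tilde u=[r\tilde x,1+r^3\varphi_1(\tilde x)]$ and $\tilde v=[r\tilde y,-1-r^3\varphi_2(\tilde y)]$. The constraints on $t_1$ and $t_2$ give

$$r\big\langle g,(x-\tilde x)-(y-\tilde y)\big\rangle+\Delta'r^3\big(\varphi_1(x)+\varphi_2(y)-\varphi_1(\tilde x)-\varphi_2(\tilde y)\big)\le r^4 \tag{17}$$

whenever $|\tilde x|\le7$, $\tilde y'\in Q$ and $|\tilde y''|\le1$. We use three choices of $(\tilde x,\tilde y)$.

First, let $w=(I-\kappa J)^{-1}y$ and $x^*=(I+\kappa J)w$. Then

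$$M_1x^*=M_2y,\qquad|w'|,|w''|\le\frac1{1-\kappa}<2,\qquad|x^*|<3\sqrt2.$$

Taking $(\tilde x,\tilde y)=(x^*,y)$ in (17) gives $ar^2|x-x^*|^2\le O(r^3)$. Hence

$$x=(w'+\kappa w'',\ \kappa w'+w'')+O(\sqrt r),\qquad y=(w'-\kappa w'',\ w''-\kappa w'). \tag{18}$$

For the other two choices we shift $x$ and $y$ by the same vector $h$. The first term of (17) then vanishes, and

$$\varphi_1(x)+\varphi_2(y)\le\varphi_1(x+h)+\varphi_2(y+h)+O(r). \tag{19}$$

Second, take $h=(0,-(x''+y'')/2)$. This shift is admissible for small $r$, because (18) gives $|x+h|<7$ and

$$|y''+h''|\le\frac\kappa{1-\kappa}+O(\sqrt r)<1.$$

From (19) and $|\psi|\le14$ we obtain $\frac N4|x''+y''|^2\le28+O(r)$. By (18), $|w''|\le6/\sqrt N$ for small $r$. Since $\kappa^{-1}+\kappa<5/(4\kappa)$, it follows that

$$|x''/\kappa-y'|\le(\kappa^{-1}+\kappa)|w''|+O(\sqrt r)\le\frac8{\kappa\sqrt N}=\eta. \tag{20}$$

Third, take $h=(-V(y'),0)$. This shift is admissible since $y'+h'=\Phi(y')\in Q$ and $|h|\le2$. Now (19) reads $\psi(x)-\psi(x+h)\le O(r)$. By (15),

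$$\langle V(x''/\kappa),V(y')\rangle\le\frac{28\,\delta^2}{50}+O(r).$$

Together with (20) and (13), this gives $|V(y')|^2\le30\delta^2/50+O(r)\le\delta^2$ for small $r$. □

**Theorem 4.2.** *Let $1<p<2$ and $f=\frac12\|\cdot\|^2$. There are nonempty bounded closed convex sets $C,D\subset L_p$ such that*

$$\inf_{C\times D}\operatorname{Gap}>0.$$

*In particular, $P_C^fP_D^f$ has no fixed point. For every starting point, every anchor and all parameters satisfying Assumption 2, Algorithm 1 satisfies $\liminf\ell_n>0$.*

*Proof.* Let $Q$ be the unit ball of $\mathcal H=\ell_2$. Take $\Phi$ from Lemma 2.3, a number $0<\delta<\inf|z-\Phi(z)|$, and $\tilde V=V$. By Lemma 4.1, the sets (16) satisfy $\operatorname{Gap}>r^4$ everywhere. The last assertion follows from Lemma 3.1. □

For compact convex sets in finite dimensions, equilibria exist by Brouwer's theorem. We now bound the cost of finding one. An algorithm may request the exact value of $P_C^f(z)$ or $P_D^f(z)$ at any point $z$. It has no other access to the sets, and all other computation is free.

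**Theorem 4.3.** *Let $1<p<2$ and $f=\frac12\|\cdot\|^2$. There are $\varepsilon_0,c>0$ such that the following holds for all large $d$. Suppose that, for all nonempty compact convex sets $C,D$ in the unit ball of the $(2d+2)$-dimensional space $E(\mathbb R^d)$, a randomized algorithm finds with probability at least $2/3$ a pair $(u,v)\in C\times D$ with $\operatorname{Gap}(u,v)\le\varepsilon_0$. Then it requests at least $e^{cd}$ projections in the worst case.*

*Proof.* By homogeneity, we may work in the ball of radius $5$ at the cost of a factor $25$ in the gap. Take $Q,L,\delta,c_0$ from Lemma 2.4. Apply Lemma 2.5 with

$$\beta=\frac{c_0}2,\qquad\rho=\min\Big\{\frac12,\frac{\delta^2}{50(L+1)}\Big\},$$

and choose $\eta\le\eta_0/2$ satisfying (13).

Let $\pi(z)$ be a nearest point of $\mathcal N$ to $z$, with ties broken by a fixed rule. Given an $L$-Lipschitz $\Phi:Q\to Q$, put

$$\tilde V(s)=V(\pi(P_Qs)).$$

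Then $|\tilde V|\le2$ and $|\tilde V-V|\le(L+1)\rho\le\delta^2/50$. Form the sets (16). By Lemma 4.1, a pair with gap at most $r^4$ yields a point with $|z-\Phi(z)|\le\delta$, and $r$ does not depend on $d$. Since $D$ does not depend on $\Phi$, it remains to simulate a projection onto $C$ with few evaluations of $\Phi$.

Represent the point $[rx,t]$ by the Euclidean coordinates $(x,(t-1)/r)$. In these coordinates $C$ has diameter less than $15$ and contains the known point $z_0=(0,1)$. By the restriction of the supremum in (14), the part of $C$ within distance $\kappa\eta$ of a given point is determined by $\tilde V$ on a known ball of radius $2\eta$. By Lemma 2.5, it is therefore determined by at most $e^{\beta d}$ evaluations of $\Phi$.

A Bregman projection onto $C$ is the minimizer $z^*$ over $C$ of a known continuous strictly convex function. Let $z_{j+1}$ minimize this function over $C\cap B(z_j,\kappa\eta)$. These steps reach $z^*$ exactly, by the following argument for the ball-proximal method [13].

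If $z_{j+1}\ne z^*$, then the segment $(z_{j+1},z^*]$ consists of points of $C$ with smaller values, so it lies outside the ball. Hence $|z_{j+1}-z_j|=\kappa\eta$ and $\langle z_{j+1}-z_j,z^*-z_{j+1}\rangle\ge0$. Therefore

$$|z_{j+1}-z^*|^2\le|z_j-z^*|^2-\kappa^2\eta^2.$$

Thus $z_k=z^*$ for $k=\lceil225/(\kappa\eta)^2\rceil+1$, which is independent of $d$.

Each projection is consequently simulated exactly with at most $ke^{\beta d}$ evaluations of $\Phi$. By Lemma 2.4, at least $k^{-1}e^{c_0d/2}$ projections are needed. The theorem follows with $\varepsilon_0=r^4/25$ and $c=c_0/3$. □

*Remark 4.4.* For sets in the unit ball of a Hilbert space, consider $z_{n+1}=T_nz_n$ with $\gamma_n=1/2$, in the notation of the proof of Theorem 3.5. Then $\sum\|z_{n+1}-z_n\|^2=O(1)$ and $\operatorname{Gap}(z_n)=O(\|z_{n+1}-z_n\|)$. So $O(\varepsilon^{-2})$ projections give gap at most $\varepsilon$ in every dimension, and Theorems 4.2 and 4.3 both fail at $p=2$.

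## 5. Example

The failure in Theorem 3.4 does not require a badly conditioned or irregular kernel.

**Example 5.1.** On the Euclidean space $\mathbb R^3\times\mathbb R$, let

$$f_\lambda(x,t)=\tfrac12(|x|^2+t^2)+\lambda\sin(\pi t/2)(1-\cos x_1),\qquad0\le\lambda<\tfrac17.$$

This function is real analytic and $\|\nabla^2f_\lambda-I\|\le7\lambda$, so it satisfies (A1). At $t=\pm1$ and $\zeta_0=0$, the derivatives in Lemma 3.2 are

$$K_1=\operatorname{diag}\Big(\frac1{1+\lambda},1,1\Big),\qquad K_2=\operatorname{diag}\Big(\frac1{1-\lambda},1,1\Big).$$

They are proportional only for $\lambda=0$. In that case, every admissible run converges for all sets satisfying (A2). For each $\lambda>0$, however small, Theorem 3.4 provides two compact convex sets and an open set of starting points from which admissible runs never converge.

## 6. Conclusion

We examined the consistency assumption in the split equality method of [18] for zero mappings, identity operators and a common kernel satisfying (A1). In dimension at least four, boundedness of the sets can replace this assumption precisely when the kernel is quadratic. For the usual kernel of $L_p$, $1<p<2$, the obstruction lies in the coupling itself: approximate equilibria may not exist, and in finite-dimensional subspaces they may require exponentially many projections. These results concern the equilibria (3) and do not apply to the convex problem of minimizing $\|u-v\|$ over $C\times D$. We have not decided whether Theorem 3.5 holds in dimensions two and three.

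## References

[1] Y. Babichenko and A. Rubinstein, *Communication complexity of approximate Nash equilibria*, Proc. 49th ACM Symposium on Theory of Computing (2017), 878–889.

[2] J.-B. Baillon, P. L. Combettes, and R. Cominetti, *There is no variational characterization of the cycles in the method of periodic projections*, J. Funct. Anal. **262** (2012), 400–408.

[3] H. H. Bauschke and J. M. Borwein, *Dykstra's alternating projection algorithm for two sets*, J. Approx. Theory **79** (1994), 418–443.

[4] H. H. Bauschke, P. L. Combettes, and D. Noll, *Joint minimization with alternating Bregman proximity operators*, Pac. J. Optim. **2** (2006), 401–424.

[5] M. Bernasconi, M. Castiglioni, A. Celli, and A. Hollender, *Min-max optimization requires exponentially many queries*, arXiv:2605.13806 (2026).

[6] Y. Benyamini and Y. Sternfeld, *Spheres in infinite-dimensional normed spaces are Lipschitz contractible*, Proc. Amer. Math. Soc. **88** (1983), 439–445.

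[7] O. A. Boikanyo and H. Zegeye, *Split equality variational inequality problems for pseudomonotone mappings in Banach spaces*, Stud. Univ. Babeş-Bolyai Math. **66** (2021), 139–158.

[8] W. Cheney and A. A. Goldstein, *Proximity maps for convex sets*, Proc. Amer. Math. Soc. **10** (1959), 448–450.

[9] P. L. Combettes and Z. C. Woodstock, *A variational inequality model for the construction of signals from inconsistent nonlinear equations*, arXiv:2105.07380 (2021).

[10] C. Daskalakis, S. Skoulakis, and M. Zampetakis, *The complexity of constrained min-max optimization*, Proc. 53rd ACM Symposium on Theory of Computing (2021), 1466–1478.

[11] P. Erdős and C. A. Rogers, *Covering space with convex bodies*, Acta Arith. **7** (1962), 281–285.

[12] R. FitzHugh, *Impulses and physiological states in theoretical models of nerve membrane*, Biophys. J. **1** (1961), 445–466.

[13] K. Gruntkowska, H. Li, A. Rane, and P. Richtárik, *The ball-proximal (="broximal") point method: a new algorithm, convergence theory, and applications*, arXiv:2502.02002 (2025).

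[14] M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis, *Exponential lower bounds for finding Brouwer fixed points*, J. Complexity **5** (1989), 379–416.

[15] A. Moudafi, *Alternating CQ-algorithms for convex feasibility and split fixed-point problems*, J. Nonlinear Convex Anal. **15** (2014), 809–818.

[16] A. Rubinstein, *Settling the complexity of computing approximate two-player Nash equilibria*, Proc. 57th IEEE Symposium on Foundations of Computer Science (2016), 258–265; full version, arXiv:1606.04550.

[17] S. Saejung and P. Yotkaew, *Approximation of zeros of inverse strongly monotone operators in Banach spaces*, Nonlinear Anal. **75** (2012), 742–750.

[18] G. B. Wega, *Construction of a solution of split equality variational inequality problem for pseudomonotone mappings in Banach spaces*, J. Korean Math. Soc. **59** (2022), 595–619.
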